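# The Exact Atomic Approximation Rate of Variation Brownian Kernel Ladders

Claude

*Autonomous unpublished manuscript*

## Abstract

Every function in the unit ball of the depth-$L$ Variation Brownian Kernel Ladder (VBKL) space is known to be approximable by $M$ atoms with error $O(M^{-1/2})$, for every input distribution. We determine how far this bound can be improved. In dimension $d\ge3$ and at every depth $L\ge2$, the worst-case error has exact order
$$M^{-\frac12-\frac{2^{2-L}}{d-1}}.$$
The upper bound holds in the uniform norm. The lower bound holds in $L^2$ of the uniform distribution, against arbitrary ridge functions. The gain over $1/2$ is twice what the Hölder regularity of the atoms suggests. In the plane the exponent is the same, but a logarithm can appear: at depth two the exact order is $M^{-3/2}\sqrt{\ln M}$, and the worst inputs concentrate near a Besicovitch set. For inputs with bounded density, the optimal exponent is also attained with an arbitrarily small increase in variation complexity.

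## 1 Introduction

An infinite-width function space describes finite models only as well as its elements can be discretized. For variation spaces, the basic tool is Maurey's sampling argument, which gives error $M^{-1/2}$ with $M$ atoms (Barron, 1993). That argument uses only the boundedness of the dictionary, so it cannot detect how the atoms were built.

Mohammadigohari (2026a) introduced the VBKL spaces. An atom of depth $L$ is a linear projection followed by $L-1$ profiles from the unit ball of the Brownian RKHS. Depth two is, up to constant functions, the space of Follain and Bach (2025). Theorem 3 of the VBKL paper gives the rate $M^{-1/2}$ in $L^2(\nu)$ for every input distribution $\nu$. That paper proves sharpness of its profile-interpolation estimate, but not of this rate. We know of no later improvement or lower bound. We therefore ask: *how many atoms does a VBKL function need, and how does that number depend on depth?*

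The answer is governed by $\theta=2^{2-L}$. The optimal exponent is $1/2+\theta/(d-1)$, so each additional layer halves the gain over Maurey's rate.

**Why not the Hölder exponent?** Depth-$L$ atoms are Hölder continuous of order $\theta/2$, and in general no better. Rounding directions to a net and sampling the remainder therefore gives only the exponent $1/2+\theta/(2(d-1))$ for general $\nu$. However, an atom can be this rough only on a few thin slabs, and slabs with separated directions overlap heavily only on a small set. We show that the sampling error on that set can be removed with $O(M)$ further atoms.

**Relation to variation-space approximation.** Improving Maurey's rate by stratification goes back to Makovoz (1996); see also Klusowski and Barron (2018). For ReLU$^k$ dictionaries, Siegel and Xu (2024) found the sharp $L^2$ exponent, and Siegel (2023) attained it uniformly. Those dictionaries have finitely many parameters. The VBKL dictionary has infinitely many, and its exponent is determined by the sphere of directions.

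**Relation to ridge approximation.** Sums of $M$ arbitrary ridge functions approximate Sobolev balls $W^r_p$ in $L^q$, $q\le p$, at rate $M^{-r/(d-1)}$ (Maiorov, 2010; Geuchen et al., 2024). VBKL atoms have in general at most one derivative, so these results give at best $M^{-1/(d-1)}$ here. Our first lower bound adapts the radial obstruction of Konovalov, Leviatan and Maiorov (2008), which Wang (2026) has also used for ReLU$^k$ networks.

**Harmonic-analysis lineage.** Our slab estimate is a form of the inequalities of Córdoba (1977) and Oberlin and Stein (1982). We prove it by a high–low frequency split, as in Guth, Solomon and Wang (2019). Alternating randomization with truncation is an idea of de Leeuw, Kahane and Katznelson (1977). Placing wave packets on a Besicovitch set is due to Fefferman (1971), and we use the set of Keich (1999).

**Scope of the results.** Theorems 1 and 2 concern the finite-support class of the VBKL paper, in which the coefficients are free. Unlike the equal-weight approximants of that paper, ours need not preserve variation complexity. Theorem 3 controls the complexity, but only for inputs with bounded density. For $d=2$ and $L\ge3$, our worst-case bounds differ by a factor $(\ln M)^{\theta/2}$.

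The contributions are the following.

1. **The optimal exponent.** We determine it for all $d,L\ge2$, with matching orders for $d\ge3$.
2. **A Besicovitch obstruction.** For $d=L=2$, the worst input distribution costs exactly a factor of order $\sqrt{\ln M}$ over the uniform one.
3. **Nearly norm-preserving approximation.** For bounded densities, the coefficient budget $1+\eta$ suffices for the optimal exponent.

Section 2 fixes notation, Section 3 states the results, and Section 4 concludes. Section 5 contains the proofs, which use the lemmas of Appendix A.

| Result | Setting | Order of the error |
|---|---|---|
| Theorem 1 | $d\ge3$; worst $\nu$, or uniform norm | $M^{-1/2-\theta/(d-1)}$ |
| Theorem 2 | $d=L=2$; worst $\nu$, or uniform norm | $M^{-3/2}\sqrt{\ln M}$ |
| Theorems 1 and 3 | $d\ge2$; uniform distribution | $M^{-1/2-\theta/(d-1)}$ |

*Table 1. Two-sided estimates. The earlier bound is $O(M^{-1/2})$ in $L^2(\nu)$.*

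## 2 Notation

Fix $d\ge2$ and $L\ge2$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and $L$. Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$. Let $\nu_0$ and $\sigma$ be the uniform probability measures on $\mathcal X$ and $\mathbb S^{d-1}$. The Lebesgue measure of a set $W$ is $|W|$. Put
$$\theta=2^{2-L},\qquad p=\frac2\theta,\qquad \Lambda(y)=\begin{cases}1,&d\ge3,\\ \ln(e+y),&d=2.\end{cases}$$

The spectrum of a function is the support of its Fourier transform. Fix a real Schwartz function $\Phi$ on $\mathbb R^d$ with $0\le\widehat\Phi\le1$, $\widehat\Phi=1$ near $\mathcal X$, and spectrum in $2\mathcal X$. Write $\Phi_\ell=\ell^{-d}\Phi(\cdot/\ell)$.

### 2.1 Atomic Brownian Kernel Ladder

The Brownian RKHS $\mathcal H$ consists of the absolutely continuous $g:\mathbb R\to\mathbb R$ with $g(0)=0$ and $\|g\|_{\mathcal H}=\|g'\|_{L^2}<\infty$. The depth-$L$ dictionary is
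$$\mathcal U_L=\{x\mapsto g_{L-1}\circ\cdots\circ g_1(\omega\cdot x):\ \omega\in\mathbb S^{d-1},\ \|g_j\|_{\mathcal H}\le1\}.$$
Let $\mathcal B_L$ be its closed convex hull in $C(\mathcal X)$. The dictionary is symmetric and compact (Mohammadigohari, 2026a, Lemma B15). Hence, for every $\nu$, the unit ball of the VBKL space is the image of $\mathcal B_L$ in $L^2(\nu)$.

### 2.2 Finite-Support Classes

Let $\mathcal V^{(L)}_M$ be the set of linear combinations of at most $M$ atoms. Define
$$e_M(\nu)=\sup_{F\in\mathcal B_L}\ \inf_{G\in\mathcal V_M^{(L)}}\|F-G\|_{L^2(\nu)},$$
and define $e_M(\infty)$ in the same way with the uniform norm on $\mathcal X$.

Let $\mathcal R_M\supseteq\mathcal V_M^{(L)}$ be the set of sums of at most $M$ ridge functions $h(\omega\cdot x)$ with arbitrary continuous profiles. By Lemma A1(ii) and polynomial approximation of the profiles,
$$G\in\mathcal R_M\quad\Longrightarrow\quad G-G(0)\text{ is a uniform limit of elements of }\mathcal V_M^{(L)}.\tag{1}$$

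## 3 Sharp Constructive Approximation of VBKL Spaces

### 3.1 Optimal Finite-Atomic Approximation

The first result treats all input distributions with a single approximant.

**Theorem 1** (Optimal atomic rate). *For every $M\ge2$,*
$$c\,M^{-\frac12-\frac{\theta}{d-1}}\le e_M(\nu_0)\le\sup_\nu e_M(\nu)\le e_M(\infty)\le C\,M^{-\frac12-\frac\theta{d-1}}\Lambda(M)^{\theta/2},$$
*where $\nu$ ranges over the probability measures on $\mathcal X$. For $d\ge3$, all these quantities have the same order. The lower bound remains valid with $\mathcal R_M$ in place of $\mathcal V_M^{(L)}$.*

**Remark 1.** The exponent $1/2$ is not sharp for any fixed $(d,L)$. It is, however, the best exponent valid in all dimensions at a given depth, and the best valid at all depths in a given dimension. The lower bound also covers the two-stage approximants of the VBKL paper at every profile resolution, since they lie in $\mathcal R_M$.

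### 3.2 A Logarithmic Obstruction in the Plane

At depth two, the factor $\Lambda$ in Theorem 1 is necessary.

**Theorem 2** (Exact planar rate). *Let $d=L=2$. For every $M\ge2$,*
$$e_M(\nu_0)\asymp M^{-3/2},\qquad \sup_\nu e_M(\nu)\asymp e_M(\infty)\asymp M^{-3/2}\sqrt{\ln M}.$$
*The lower bounds remain valid for $\mathcal R_M$.*

### 3.3 Approximation with Controlled Variation Complexity

**Theorem 3** (Bounded densities). *Let $\nu$ be a probability measure with $\nu\le\Delta\nu_0$, and let $M\ge2$.*

(i) *One has $e_M(\nu)\le C\sqrt\Delta\,M^{-1/2-\theta/(d-1)}$.*

(ii) *For every $F\in\mathcal B_L$ and $\eta\in(0,1]$, there are $u_j\in\mathcal U_L$ and coefficients with $\sum_{j=1}^M|c_j|\le1+\eta$ such that*
$$\Big\|F-\sum_{j=1}^Mc_ju_j\Big\|_{L^2(\nu)}\le C\sqrt\Delta\,M^{-1/2}\Big(\frac{\ln^4M}{\eta^2M}\Big)^{\theta/(d-1)}.$$

**Remark 2.** With $\eta=1/\ln M$, the approximants have variation complexity at most $1+o(1)$ and still attain the optimal exponent.

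## 4 Conclusion

The atomic approximation exponent of the depth-$L$ VBKL ball is $1/2+2^{2-L}/(d-1)$. In dimension at least three, no input distribution is harder than the uniform one by more than a constant factor. In the plane this fails at depth two. Two questions remain open: whether a logarithm is needed for $d=2$ and $L\ge3$, and whether the uniform rate can be attained with bounded variation complexity.

## 5 Proofs

### 5.1 Proof of the Upper Bound in Theorem 1

Let $N\ge2$ be an integer and $m=N^{d-1}$. We show that every $F\in\mathcal B_L$ is within uniform distance
$$C\,m^{-1/2}N^{-\theta}\Lambda(N)^{\theta/2}\tag{2}$$
of $\mathcal R_{Cm}$. Since $F(0)=0$, (1) then gives the theorem upon taking the largest $N$ with $Cm\le M$. Bounded values of $M$ are covered by $|F|\le1$.

By density, we may assume that $F=\mathbb Eu$ for a random atom $u$ with finitely many values. Let $(\omega,h,\kappa)$ be its data from Lemma A1(i), and let $\mu$ be the law of $\omega$.

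**Step 1: a direction set adapted to $\mu$.** For $\omega\in\operatorname{supp}\mu$, let $r(\omega)$ be the least radius of a closed Euclidean ball about $\omega$ with mass at least $1/m$. Go through these balls in order of nondecreasing radius, keeping each one that is disjoint from those already kept. At most $m$ are kept, and every $\omega$ is within $2r(\omega)$ of a kept centre.

Add a $1/N$-net of the sphere to these centres. This gives a set $\mathcal N$ of at most $Cm$ directions. Let $\bar\omega$ be a point of $\mathcal N$ nearest to $\omega$, and put $\delta=|\omega-\bar\omega|$. Then $\delta\le\min\{1/N,2r(\omega)\}$. We claim that
$$\mathbb P(\delta>\ell/2,\ |\omega-z|\le\ell)\le C/m\qquad(z\in\mathbb S^{d-1},\ \ell>0).\tag{3}$$
To see this, cover the ball of radius $\ell$ about $z$ by $C$ balls of radius $\ell/8$. If one of them contains a support point $\omega$ with $\delta>\ell/2$, it lies within distance $\ell/4<r(\omega)$ of that point. Its mass is then less than $1/m$.

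**Step 2: decomposition by scale.** Put $\ell_j=2^{-j}/N$ for $j\ge0$. Fix a real Schwartz function $\varphi$ on $\mathbb R$ with integral one and spectrum in $[-1,1]$. Let $h_j=h*\ell_j^{-1}\varphi(\cdot/\ell_j)$. If $\delta=0$, set $Z_j=0$ for all $j$. Otherwise choose $k$ with $\ell_k/2<\delta\le\ell_k$, and set
$$Z_j(x)=\begin{cases}0,&j<k,\\ h_k(\omega\cdot x)-h_k(\bar\omega\cdot x),&j=k,\\ (h_j-h_{j-1})(\omega\cdot x),&j>k.\end{cases}$$
Then $u-\sum_jZ_j$ is a ridge function with direction $\bar\omega$. Each $Z_j$ is bounded by $C$ on $\mathbb R^d$, has spectrum in $\ell_j^{-1}\mathcal X$, and vanishes unless $\delta>\ell_j/2$.

Fix $j$ and write $\ell=\ell_j$. Put $w(s)=(1+s^2)^{-1}$ and
$$\kappa_\ell(t)=\int w\big((t-s)/\ell\big)\,d\kappa(s)\le1.$$
If $|t'-t|\le a\ell$, Lemma A1(i) gives $|h(t')-h(t)|^p\le a(1+a^2)\,\ell\,\kappa_\ell(t)$. Taking $p$-th roots and integrating against the rapidly decreasing mollifiers yields
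$$|Z_j(x)|\le b_j\,\mathbf 1_{\{\delta>\ell/2\}}\,\kappa_\ell(\omega\cdot x)^{\theta/2}\quad(x\in2\mathcal X),\qquad b_j=C\ell_j^{\theta/2}.\tag{4}$$

**Step 3: the set of large variance.** Let $\sigma_\ell\asymp\ell^{d-1}$ be the measure of a cap of radius $\ell$. For $z\in\mathbb S^{d-1}$, let $I_z$ be the indicator of the event in (3), and define
$$\varrho(z)=\frac{\mathbb EI_z}{\sigma_\ell},\qquad \phi_z(s)=\frac{\mathbb E[I_z\kappa_\ell(\ell s)]}{\pi\sigma_\ell},\qquad V(y)=\int\phi_z(z\cdot y)\,d\sigma(z).$$
Both $\|\phi_z\|_1$ and $\|\phi_z\|_\infty$ are at most $\varrho(z)$. Also $\int\varrho\,d\sigma\le1$, and (3) gives $\varrho\le C2^{j(d-1)}$. For $x\in2\mathcal X$,
$$\mathbb EZ_j(x)^2\overset{(a)}\le b_j^2\Big(\mathbb E\big[\mathbf 1_{\{\delta>\ell/2\}}\kappa_\ell(\omega\cdot x)\big]\Big)^\theta\overset{(b)}\le b_j^2\big(CV(x/\ell)\big)^\theta.$$
In (a) we use (4) and Jensen's inequality. In (b) we average $\kappa_\ell(\omega\cdot x)\le C\kappa_\ell(z\cdot x)$ over the cap $|z-\omega|\le\ell$. Lemma A2 now gives, for all $\lambda>0$,
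$$\big|\{x\in2\mathcal X:\mathbb EZ_j(x)^2>b_j^2\lambda\}\big|\le C\ell_j^d\,2^{j(d-1)}\lambda^{-d/\theta}\Lambda(1/\lambda).\tag{5}$$

**Step 4: sampling.** Draw $m$ independent copies of $u$, with associated functions $Z_{j,1},\dots,Z_{j,m}$. Set $E_j=\mathbb EZ_j-m^{-1}\sum_iZ_{j,i}$. On $\mathcal X$,
$$F-\sum_jE_j=\mathbb E\Big(u-\sum_jZ_j\Big)+\frac1m\sum_i\sum_jZ_{j,i}\in\mathcal R_{Cm},\tag{6}$$
because only the directions in $\mathcal N$ and the sampled directions occur. The series converge uniformly by (4).

For a large constant $K=K(d,L)$, define
$$t_j=Km^{-1/2}\big(N^{-2}\Lambda(N)2^{-j/(2d)}\big)^{\theta/2},\qquad n_j=\ell_j^{-d}t_j^{-2}\int_{2\mathcal X}E_j^2\,\mathbf 1_{\{|E_j|>t_j\}}\,dx.$$
Since $m\ge N$ and $\theta\le1$, we have $mt_j/b_j\ge cK$. Thus Lemma A3 applies to (5), with $r=d/\theta$ and
$$Y_j=\frac{b_j^2}{mt_j^2}\le C\big(2^{-j(1-1/(2d))}N/\Lambda(N)\big)^\theta.$$
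It gives
$$\mathbb En_j\le C2^{j(d-1)}Y_j^{d/\theta}\Lambda(Y_j)\le C2^{-j/2}N^d\Lambda(N)^{1-d}.$$
Note that $\Lambda^{1-d}=\Lambda^{-1}$ in every dimension. By considering $\sum_j2^{j/4}n_j$, we can fix a sample such that
$$n_j\le C2^{-j/4}N^d/\Lambda(N)\qquad\text{for all }j.\tag{7}$$

**Step 5: removal of the peaks.** We have $E_j=E_j*\Phi_{\ell_j}$. Split the first factor according to three sets, and convolve each part with $\Phi_{\ell_j}$.

- The part outside $2\mathcal X$ contributes at most $C\ell_j^{d+1}$ on $\mathcal X$, by the decay of $\Phi$.
- The part on $2\mathcal X\cap\{|E_j|\le t_j\}$ contributes at most $Ct_j$.
- The remaining part contributes a function $f_j$ with spectrum in $\ell_j^{-1}\mathcal X$ and $\ell_j^{-d}\|f_j\|_2^2\le n_jt_j^2$.

By Lemma A4 and (7), $f_j$ is within uniform distance $Ct_j$ of a sum of at most
$$C\big(n_j^{d-1}\Lambda(n_j)\big)^{1/d}\le C2^{-j/8}m$$
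ridge functions. Adding all these sums to (6) uses at most $Cm$ further terms. The total error is at most $C\sum_j(t_j+\ell_j^{d+1})\le Ct_0$, which is (2). ∎

### 5.2 Proof of the Lower Bound in Theorem 1

We use the notation of Lemma A5. Let $n_0$ be the least positive even integer with $D_{n_0/2}\ge2M$. Then $n_0\asymp M^{1/(d-1)}$. For a real $N\ge1$ chosen below, put
$$g(t)=\cos Nt=\sum_{n\text{ even}}g_nU_n(t),\qquad F(x)=\int g(\omega\cdot x)\,d\sigma(\omega)-1.$$
Lemma A1(ii), applied to $g-1$, gives $F\in4N^\theta\mathcal B_L$.

Let $G\in\mathcal R_M$. Lemma A6 provides $Q\in\mathcal P_{n_0}$ that vanishes at the directions of $G$ and satisfies $0\le Q\le1$ and $\int Q\,d\sigma\ge1/2$. Note that $Q\in\mathcal P_n$ for every even $n\ge n_0$. Define
$$\zeta=\mathcal S\Big(Q(\omega)\sum_{n\ge n_0}g_nU_n(t)\Big),\qquad T=\sum_{n\ge n_0}\frac{g_n^2}{D_n}.$$
By (15), $\zeta$ is orthogonal to $G$ and to the constants. By (14), $\langle F,\zeta\rangle\ge T/2$ and $\|\zeta\|^2\le T$. Therefore
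$$\|F-G\|_{L^2(\nu_0)}\ge\sqrt T/2.\tag{8}$$

It remains to bound $T$ from below. The $U_n$ are eigenfunctions of $-(1-t^2)\partial_t^2+(d+1)t\partial_t$, with eigenvalues $\tau_n=n(n+d)$. Hence, for some $c_1\in(0,1]$ independent of $N$,
$$\sum g_n^2\le1,\qquad\sum\tau_ng_n^2=\int(1-t^2)g'(t)^2\,dw_d\ge c_1N^2,\qquad\sum\tau_n^2g_n^2\le CN^4.$$
Choose $N$ by $c_1N^2=4\tau_{n_0}$, so that $N\asymp M^{1/(d-1)}$. In the middle sum, the indices $n<n_0$ contribute at most $c_1N^2/4$. By the third estimate, so do the indices with $\tau_n>C'N^2$, if $C'$ is large.

The remaining indices therefore carry $\sum g_n^2\ge c$, and they have $D_n\le CN^{d-1}$. So $T\ge cN^{1-d}$. Dividing (8) by $4N^\theta$ gives the lower bound $cN^{-\theta-(d-1)/2}$, as required. ∎

### 5.3 Proof of Theorem 2

By Theorems 1 and 3(i), only the lower bound for $\sup_\nu e_M(\nu)$ remains. We work with complex-valued functions and take real or imaginary parts at the end.

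Write $\omega_\alpha=(\cos\alpha,\sin\alpha)$. Let $N=2^J$ be the least power of two with $N\ge C_1M$, where $C_1\ge32$ is a large constant. Put $\alpha_j=2\pi j/N$ and $I=\{0,\dots,N/32-1\}$.

**Step 1: a Besicovitch family and the input measure.** For $j\in I$, write $\tan\alpha_j=\sum_{l\ge1}\epsilon_{jl}2^{-l}<1/4$ in binary. Put
$$y_l=-1+\frac{2l}J,\qquad t_j=\cos\alpha_j\sum_{l\le J}\epsilon_{jl}2^{-l}y_l,\qquad W_r=\Big\{x\in\mathcal X:\min_{j\in I}|\omega_{\alpha_j}\cdot x-t_j|\le\frac rN\Big\}.$$
Then $|t_j|\le1/4$. Let $r\ge1$. A point of $W_r$ with second coordinate $y\in[y_{k-1},y_k]$ has first coordinate
$$\sum_{l\le J}\epsilon_{jl}2^{-l}(y_l-y)+O(r/N)$$
for some $j$. The sum over $l\le k$ takes at most $2^k$ values, and the sum over $l>k$ is $O(2^{-k}/J)$. So this section of $W_r$ has length at most $C(J^{-1}+r2^{k-J})$. Integrating in $y$ gives $\nu_0(W_r)\le Cr/J$.

Let $\nu$ be the probability measure proportional to $\sum_{s\ge0}2^{-s/2}\nu_0(\,\cdot\mid W_{2^{s+2}})$. For every $f$,
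$$\|f\mathbf 1_{W_{2^{s+2}}}\|_{L^2(\nu_0)}\le C2^{3s/4}J^{-1/2}\|f\|_{L^2(\nu)}.\tag{9}$$

**Step 2: angular coordinates.** Norms on the circle refer to normalized measure. For $\Theta(\alpha,\phi)=\sum_n\Theta_n(\alpha)e^{\mathrm in\phi}$, define $\mathcal T\Theta=\mathcal S\Psi$, where
$$\Psi(\omega_\alpha,\cos\phi)=\frac{\Theta(\alpha,\phi)-\Theta(\alpha,-\phi)}{2\mathrm i\sin\phi}.$$
In the plane, $U_{n-1}(\cos\phi)=\sin n\phi/\sin\phi$ and $D_{n-1}=n$. The projection $P_{n-1}$ keeps the frequencies $k$ with $|k|\le n-1$ and $k\equiv n-1\pmod 2$. So (14) gives
$$\|\mathcal T\Theta\|_{L^2(\nu_0)}^2=\sum_{n\ge1}\frac{\|P_{n-1}(\Theta_n-\Theta_{-n})\|_2^2}n\le2\int\|\Theta(\alpha,\cdot)\|_*^2\,d\sigma,\tag{10}$$
where $\|b\|_*^2=\sum_{n\ne0}|\widehat b(n)|^2/|n|$. By Cauchy–Schwarz, $\|b'\|_*^2\le\|b\|_2\|b'\|_2$.

**Step 3: the target.** Define
$$A(\alpha)=\Big(\frac{\sin(N\alpha/2)}{N\sin(\alpha/2)}\Big)^2,\qquad\Gamma(\phi)=A(\phi)^2e^{4\mathrm iN\phi},\qquad\beta=\Gamma'/N.$$
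The Fejér kernel $A$ has coefficients $N^{-1}(1-|k|/N)_+$. On $[-\pi,\pi]$ it satisfies $A+|A'|/N\le C(1+N|\alpha|)^{-2}$. The frequencies of $\beta$ lie in $[2N+2,6N]$, and $\|\beta\|_2\asymp N^{-1/2}$. With $\phi_j=\arccos t_j$, set
$$\Theta(\alpha,\phi)=\sum_{j\in I}A(\alpha-\alpha_j)\beta(\phi-\phi_j),\qquad F=\mathcal T\Theta.$$

We first bound $F$ from below. Keeping only the frequencies $-N/2<k\le N/2$ and using the discrete Parseval identity gives
$$\Big\|\sum_{j=0}^{N-1}c_jA(\cdot-\alpha_j)\Big\|_2^2\ge\frac1{4N}\sum_j|c_j|^2.$$
Moreover $P_{n-1}\Theta_n=\frac12(\Theta_n\pm\Theta_n(\cdot+\pi))$, and the index sets $I$ and $I+N/2$ are disjoint. Hence $\|P_{n-1}\Theta_n\|_2^2\ge c|\widehat\beta(n)|^2$, and (10) gives
$$\|F\|_{L^2(\nu_0)}\ge c/N.\tag{11}$$

Next we bound the complexity of $F$. It is a mixture, of total weight $|I|/N\le1$, of ridge functions with the profiles
$$\psi_j(\cos\phi)=\frac{\beta(\phi-\phi_j)-\beta(-\phi-\phi_j)}{2\mathrm i\sin\phi}.$$
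These are polynomials of degree less than $6N$. On $[-1/2,1/2]$, the $L^2$ norm of $\psi_j'$ is at most $C(\|\beta\|_2+\|\beta'\|_2)\le C\sqrt N$.

The arcs $|\cos\phi|\ge1/2$ are at distance at least $c$ from $\phi_j$, so $|\beta'(\phi-\phi_j)|\le CN^{-3}$ on them. Hence $|\psi_j(t)|\le CN^{-3}$ for $1/2\le|t|\le1$. Markov's inequality for polynomials gives $|\psi_j'|\le C/N$ there. Consequently, the real and imaginary parts of $F-F(0)$ belong to $C\sqrt N\,\mathcal B_2$.

**Step 4: an annihilator.** Let $G$ be a sum of $2M$ ridge functions with continuous complex profiles. By Lemma A6, there is a $\pi$-periodic trigonometric polynomial $Q(\alpha)$ of degree at most $N$ that vanishes at their directions, with $0\le Q\le1$ and $\int(1-Q)\,d\sigma\le4M/N$. Put $\zeta=\mathcal T(Q\Theta)$.

Whenever $\Theta_n\ne0$, the degree of $Q\Theta_n$ is less than $2N\le n-1$. So $P_{n-1}(Q\Theta_n)=QP_{n-1}\Theta_n$, and (15) gives $\langle G,\zeta\rangle=0$.

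Since $\|\Theta(\alpha,\cdot)\|_*\le C\|\beta\|_*\le C/N$, (10) gives $\|F-\zeta\|_{L^2(\nu_0)}\le C(M/N)^{1/2}N^{-1}$. For large $C_1$, this and (11) imply
$$|\langle F-G,\zeta\rangle|\ge cN^{-2}.\tag{12}$$

**Step 5: localization of the annihilator.** Choose a partition of unity $(\chi_k)_{k\ge0}$ on the circle such that $\chi_k$ is $CN$-Lipschitz and supported where $2^{k-1}\le1+N|\alpha|\le2^{k+1}$. Then $\zeta=\sum_{k,l}\zeta_{kl}$, where
$$\zeta_{kl}=\mathcal T\Big(Q(\alpha)\sum_{j\in I}(\chi_kA)(\alpha-\alpha_j)\,N^{-1}(\chi_l\Gamma)'(\phi-\phi_j)\Big).$$
The decay of $A$ and $A'$ gives
$$\sum_j(\chi_kA)(\alpha-\alpha_j)\le C2^{-k},\qquad\|(\chi_l\Gamma)'\|_*\le C2^{-l}.$$
By (10), $\|\zeta_{kl}\|_{L^2(\nu_0)}\le C2^{-k-l}/N$.

If $\zeta_{kl}(x)\ne0$, then some $\alpha$ and $j$ satisfy $|\omega_\alpha-\omega_{\alpha_j}|\le2^{k+1}/N$ and $|\omega_\alpha\cdot x-t_j|\le2^{l+1}/N$. So $\zeta_{kl}$ vanishes outside $W_{2^{k+l+2}}$. Therefore
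$$cN^{-2}\overset{(a)}\le\sum_{k,l}|\langle F-G,\zeta_{kl}\rangle|\overset{(b)}\le\frac{C\|F-G\|_{L^2(\nu)}}{N\sqrt J}\sum_{k,l}2^{-(k+l)/4}.$$
Step (a) is (12), and (b) combines Cauchy–Schwarz with (9).

Thus $\|F-G\|_{L^2(\nu)}\ge c\sqrt J/N$ for every such $G$. Constants can be absorbed into $G$. Hence the real or the imaginary part of $F-F(0)$ is at distance at least $c\sqrt J/N$ from $\mathcal R_M$. Dividing by $C\sqrt N$ and using $N\asymp M$ completes the proof. ∎

### 5.4 Proof of Theorem 3

At the cost of an error $M^{-2}$, assume again that $F=\mathbb Eu$ for a finitely valued random atom with data $(\omega,h,\kappa)$.

**Step 1: stratified sampling.** For a real $N\ge1$, let $\mathcal N$ be a $1/N$-net of the sphere with at most $CN^{d-1}$ points. Let $\bar\omega$ be a point of $\mathcal N$ nearest to $\omega$. Draw $m=\lceil M/2\rceil$ independent copies $u_i=h_i(\omega_i\cdot x)$ of $u$. For $z\in\mathcal N$, set
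$$H_z=\mathbb E[h\mathbf 1_{\{\bar\omega=z\}}]-\frac1m\sum_ih_i\mathbf 1_{\{\bar\omega_i=z\}},\qquad G(x)=\frac1m\sum_iu_i(x)+\sum_{z\in\mathcal N}H_z(z\cdot x).$$
Then $F-G$ is the sampling error for the random function $h(\omega\cdot x)-h(\bar\omega\cdot x)$. Since $\omega\cdot x$ has bounded density under $\nu_0$, Lemma A1(i) gives
$$\int|h(\omega\cdot x)-h(\bar\omega\cdot x)|^p\,d\nu_0\le\frac1N\int\kappa\big([\omega\cdot x-\tfrac1N,\omega\cdot x+\tfrac1N]\big)\,d\nu_0\le\frac C{N^2}.$$
As $p\ge2$, it follows that
$$\mathbb E\|F-G\|_{L^2(\nu)}^2\le C\Delta\,m^{-1}N^{-2\theta}.\tag{13}$$
Taking $N^{d-1}=cM$ and using (1) proves (i); bounded $M$ is trivial.

**Step 2: the corrections are small.** Expand profiles in the Faber–Schauder system on $[-1,1]$. Level $0$ consists of $t_+$ and $(-t)_+$. Level $j\ge1$ consists of the unit-height hats of half-width $2^{-j}$ centred at the odd multiples of $2^{-j}$. Let $a_j(h)$ be the vector of level-$j$ coefficients.

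Each coefficient is an increment of $h$, or an average of two increments, over intervals of length $2^{-j}$. At a given level, these intervals do not overlap. Lemma A1(i) therefore gives $\|a_j(h)\|_p\le2^{-j/p}$. It also shows that truncation after level $J$ has uniform error at most $2^{-J/p}$.

Put $J=\lceil2p\log_2M\rceil$ and $\rho_{zj}=2^{j/p}\|a_j(H_z)\|_p$. Since $\ell^p$ has type 2, we have $\mathbb E\rho_{zj}^2\le C\,\mathbb P(\bar\omega=z)/m$. By Cauchy–Schwarz and Markov's inequality, some sample satisfies both the bound in (13), up to a factor three, and
$$\sum_{z\in\mathcal N}\sum_{j\le J}\rho_{zj}\le CJ(N^{d-1}/m)^{1/2}.$$

**Step 3: conversion into atoms.** Fix $z$ and $j\le J$. For $s=0,\dots,J$, put $\gamma_s=\rho_{zj}2^{-j/p-s}$. Let $f_s$ be the sum of the level-$j$ terms of $H_z$ whose coefficients have modulus in $(\gamma_s/2,\gamma_s]$. There are at most $2^{(s+1)p}$ such terms, so
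$$\|f_s\|_\infty\le\gamma_s,\qquad\|f_s'\|_2^2\le\gamma_s^2\,2^{j+1+(s+1)p}.$$
By Lemma A1(ii), $f_s(z\cdot x)$ is a multiple of one atom, with coefficient at most $8\rho_{zj}$.

Replace each $H_z$ by the sum of these pieces. The discarded terms have total uniform norm at most $2\cdot2^{-J/p}+2^{-J}\sum\rho_{zj}$. The pieces use at most $CJ^2N^{d-1}$ atoms, and their total weight is at most $CJ^2(N^{d-1}/m)^{1/2}$.

Choose $N^{d-1}=c\eta^2M/J^4$ with $c$ small. Then at most $M$ atoms are used in all, their total weight is at most $1+\eta$, and the discarded terms are at most $3M^{-2}$. Now (13) gives (ii). If this choice gives $N<1$, the plain sample mean already satisfies the claimed bound. ∎

## Appendix A. Internal Lemmas

**Lemma A1** (Atoms).

(i) *Every $u\in\mathcal U_L$ equals $h(\omega\cdot x)$ on $\mathcal X$ for some $h:\mathbb R\to[-1,1]$ with $h(0)=0$ and*
$$|h(t)-h(s)|^p\le(t-s)\,\kappa([s,t])\qquad(s<t),$$
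*where $\kappa$ is an absolutely continuous measure of mass at most one.*

(ii) *If $h\in H^1[-1,1]$ and $h(0)=0$, then $h(\omega\cdot x)$ equals $(2\|h\|_\infty)^{1-\theta}\|h'\|_2^\theta$ times an element of $\mathcal U_L$.*

*Proof.* (i) Take $g_1$ constant on each side of $[-1,1]$, and put $d\kappa=g_1'(t)^2\,dt$. Unit-ball profiles are $1/2$-Hölder with constant one and vanish at zero. Hence $|h|\le1$ and $|h(t)-h(s)|\le|g_1(t)-g_1(s)|^\theta$. Apply Cauchy–Schwarz to the last increment.

(ii) Assume $h\ne0$. Let $g_1=h/\|h'\|_2$, extended by constants. Its range lies in $[-a,a]$, where $a=\|h\|_\infty/\|h'\|_2$. The profile with slope $(2a)^{-1/2}$ on $[-a,a]$ and slope zero elsewhere has norm one. It maps this interval linearly onto a symmetric interval of length $(2a)^{1/2}$; this amplification is also used by Mohammadigohari (2026b). After $L-2$ such steps we obtain the atom $(2a)^{\theta-1}g_1(\omega\cdot x)$. ∎

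**Lemma A2** (Overlap of slabs). *Let $\phi_z(s)\ge0$ be measurable on $\mathbb S^{d-1}\times\mathbb R$. Suppose that $\max\{\|\phi_z\|_1,\|\phi_z\|_\infty\}\le\varrho(z)$, where $\int\varrho\,d\sigma\le1$ and $\varrho\le\Delta$. Then $V(x)=\int\phi_z(z\cdot x)\,d\sigma(z)$ satisfies*
$$|\{x\in\mathbb R^d:V(x)>\lambda\}|\le C\Delta\lambda^{-d}\Lambda(1/\lambda)\qquad(\lambda>0).$$

*Proof.* Since $V\le1$, assume $\lambda<1$. We have $|\widehat\phi_z|\le\varrho(z)$ and $\|\widehat\phi_z\|_2^2\le2\pi\varrho(z)^2$. Split $\phi_z$ into the frequencies $|s|\le\lambda$ and $|s|>\lambda$, and write $V=V_0+V_1$ accordingly. Fourier inversion gives $|V_0|\le\lambda/\pi$.

For a Schwartz function $f$, the projection-slice theorem gives
$$\int V_1\bar f\,dx=\frac1{2\pi}\iint_{|s|>\lambda}\widehat\phi_z(s)\overline{\widehat f(sz)}\,ds\,d\sigma(z).$$
By Cauchy–Schwarz and Plancherel's theorem in polar coordinates,
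$$\|V_1\|_2^2\le C\iint_{|s|>\lambda}\frac{|\widehat\phi_z(s)|^2}{|s|^{d-1}}\,ds\,d\sigma\le C\Delta\Big(1+\int_\lambda^1s^{1-d}ds\Big)\le C\Delta\lambda^{2-d}\Lambda(1/\lambda).$$
Apply Chebyshev's inequality to $\{|V_1|>\lambda/2\}$. ∎

**Lemma A3** (Peaks of a sampling error). *Let $Z$ be a jointly measurable random function on $W\subseteq\mathbb R^d$ with $|Z|\le b$. Suppose that, for some $r>1$ and $a>0$,*
$$|\{x\in W:\mathbb EZ(x)^2>b^2\lambda\}|\le a\lambda^{-r}\Lambda(1/\lambda)\qquad(\lambda>0).$$
*Let $E=\mathbb EZ-m^{-1}\sum_{i=1}^mZ_i$ for independent copies $Z_i$. If $t\ge4rb/m$ and $Y=b^2/(mt^2)$, then*
$$\mathbb E\int_WE^2\mathbf 1_{\{|E|>t\}}\,dx\le C_r\,a\,t^2\,Y^r\Lambda(Y).$$

*Proof.* Put $q=2r$ and $y(x)=\mathbb EZ(x)^2/(mt^2)$. For $s\ge t$, the centred summands of $E(x)$ are bounded by $2b/m\le s/q$, and their total variance is at most $t^2y(x)$. Bennett's inequality with the bound $s/q$ gives
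$$\mathbb P(|E(x)|>s)\le2\big(eq\,t^2y(x)/s^2\big)^q.$$
Integrating this tail, and also using $\mathbb EE(x)^2\le t^2y(x)$, we obtain
$$\mathbb E\big[E(x)^2\mathbf 1_{\{|E(x)|>t\}}\big]\le C_rt^2\min\{y(x),y(x)^q\}.$$
The hypothesis gives $|\{y>v\}|\le2aY^r\Lambda(Y)\,v^{-r}\Lambda(1/v)$ for all $v>0$. Since $1<r<q$, the layer-cake formula proves the claim. ∎

**Lemma A4** (Uniform approximation of band-limited functions). *Let $f\in L^2(\mathbb R^d)$ be real, with spectrum in $R\mathcal X$ and $R^d\|f\|_2^2\le nt^2$, where $t>0$. Then $f$ is within uniform distance $Ct$ of a sum of at most $C\,\Xi(n)$ continuous ridge functions, where $\Xi(n)=(n^{d-1}\Lambda(n))^{1/d}$.*

*Proof.* If $n\le1$, then $\|f\|_\infty\le CR^{d/2}\|f\|_2\le Ct$, and the empty sum suffices.

For $n>1$, we construct a decomposition $f=G+f_0+f_1$ with three properties:

- $G$ is a sum of at most $C\Xi(n)$ ridge functions;
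- $\|f_0\|_\infty\le Ct$;
- $f_1$ satisfies the hypothesis with $(2R,t/2,n/2)$ in place of $(R,t,n)$.

Repeating this until $n\le1$ proves the lemma, because the errors and the numbers of terms both decrease geometrically.

By scaling, let $R=t=1$, and assume $f\ne0$. Fourier inversion in polar coordinates gives
$$f(x)=\int g_z(z\cdot x)\,d\sigma(z),\qquad g_z(s)=c_d\int_{-1}^1|\rho|^{d-1}\widehat f(\rho z)e^{\mathrm i\rho s}\,d\rho.$$
The $g_z$ are real. Put $\gamma(z)=\|g_z\|_2$ and $\bar\gamma^2=\int\gamma^2d\sigma$. Then $\|g_z\|_\infty\le\gamma(z)$, and $\bar\gamma^2\le C_0n$ by Plancherel's theorem.

Draw $z$ with density $\xi=(1+\gamma^2/\bar\gamma^2)/2$, and set $Z(x)=g_z(z\cdot x)/\xi(z)$. Then $\mathbb EZ=f$. Since $\xi\ge\gamma/\bar\gamma$, we have $|Z|\le b:=\sqrt{2C_0n}$. Moreover,
$$\frac{\mathbb EZ(x)^2}{b^2}=\int\phi_z(z\cdot x)\,d\sigma(z),\qquad\phi_z=\frac{g_z^2}{b^2\xi(z)},$$
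and both $\|\phi_z\|_1$ and $\|\phi_z\|_\infty$ are at most one. Lemma A2 with $\varrho\equiv1$ verifies the hypothesis of Lemma A3 on $\mathbb R^d$, with $r=d$.

Take $m=\lceil K\Xi(n)\rceil\ge K\sqrt n$ samples, where $K=K(d)$ is large enough that $4db/m\le1$. Lemma A3 gives a sample mean $G$ such that $E=f-G$ satisfies
$$\int E^2\mathbf 1_{\{|E|>1\}}\,dx\le C(n/m)^d\Lambda(n)\le CK^{-d}n\le2^{-d-3}n,$$
after enlarging $K$ if necessary. The bounded function $E$ has spectrum in $\mathcal X$, so $E=E*\Phi$. The functions
$$f_0=(E\mathbf 1_{\{|E|\le1\}})*\Phi,\qquad f_1=(E\mathbf 1_{\{|E|>1\}})*\Phi$$
have the required properties. ∎

For the last two lemmas, let $w_d$ be the law of $\omega\cdot x$ under $\nu_0$. Its density is proportional to $(1-t^2)^{(d-1)/2}$, and its orthonormal polynomials $U_n$ are multiples of the Gegenbauer polynomials $C_n^{d/2}$. Let $\mathcal P_n\subset L^2(\sigma)$ be the space of restrictions of homogeneous polynomials of degree $n$. Let $P_n$ be the orthogonal projection onto it, and put $D_n=\dim\mathcal P_n=\binom{n+d-1}{d-1}$.

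We use two classical facts (Logan and Shepp, 1975, for $d=2$; Petrushev, 1998). First, $C_n^{d/2}(\omega\cdot z)$ is the reproducing kernel of $\mathcal P_n$. Second,
$$\int U_n(\omega\cdot x)U_k(z\cdot x)\,d\nu_0(x)=\delta_{nk}\,\frac{C_n^{d/2}(\omega\cdot z)}{D_n}.$$

**Lemma A5** (Ridge expansions). *For $\Psi=\sum_n\Psi_n(\omega)U_n(t)$ in $L^2(\sigma\otimes w_d)$, put $\mathcal S\Psi(x)=\int\Psi(\omega,\omega\cdot x)\,d\sigma(\omega)$. With inner products on the left taken in $L^2(\nu_0)$,*
$$\langle\mathcal S\Psi,\mathcal S\widetilde\Psi\rangle=\sum_nD_n^{-1}\langle P_n\Psi_n,P_n\widetilde\Psi_n\rangle_{L^2(\sigma)},\tag{14}$$
$$\langle\mathcal S\Psi,U_n(z\cdot x)\rangle=D_n^{-1}(P_n\Psi_n)(z).\tag{15}$$

*Proof.* For finite sums, integrate the second fact and apply the first. The general case follows because $\mathcal S$ is a contraction, by Jensen's inequality. ∎

**Lemma A6** (A polynomial vanishing at prescribed directions). *Let $n$ be even. For any $M$ points of $\mathbb S^{d-1}$, there is $Q\in\mathcal P_n$ that vanishes at them and satisfies $0\le Q\le1$ and $\int(1-Q)\,d\sigma\le M/D_{n/2}$.*

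*Proof.* Put $D=D_{n/2}$. Choose an orthonormal basis $q_1,\dots,q_D$ of $\mathcal P_{n/2}$ whose first $D'\ge D-M$ elements span the subspace vanishing at the given points. By rotation invariance, $\sum_{k\le D}q_k^2\equiv D$. Take $Q=D^{-1}\sum_{k\le D'}q_k^2$. ∎
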